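# Sharp Bellman Error Bounds for Learning from Limited Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give sharp bounds on the Bellman error of Approximate Policy Iteration with Demonstration (APID). This algorithm, due to Kim, Farahmand, Pineau and Precup, combines $n$ reinforcement learning samples with a large-margin loss on $m$ expert examples. Their bound on the squared Bellman error is of order $n^{-1/3}$ at best, and it deteriorates when $m$ exceeds $n$. For the same estimator, under fewer assumptions and for every $m$, we obtain the rate $\ln(1/\delta)/n$ at confidence $1-\delta$, and we show that no estimator does better. The bound has no $\ln n$ factor, which to our knowledge is new even for noiseless kernel ridge regression. We also determine the worst-case cost of inaccurate demonstrations. For small weights on the expert data, this cost is quadratic in the weight, where the earlier bound is linear, and it decreases with $m$.

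## 1 Introduction

Learning from Demonstration (LfD) uses examples of an expert's behaviour to find a good policy. When the examples are scarce or partly wrong, it is natural to supplement them with reinforcement learning (RL) data. APID [1] does so by adding a large-margin loss on the expert's actions, with weight $\alpha$, to a Bellman error objective with regularization coefficient $\lambda$. Later methods use similar combinations of losses [2, 3].

The main theorem of Kim et al. [1] bounds the squared Bellman error of one APID iteration, assuming that the Bellman operator is known at the sampled points. Its estimation term has order $\sqrt{n+m}/(n\sqrt\lambda)$, which gives the rate $n^{-1/3}$ and becomes vacuous for large $m$. An inaccurate expert costs a further term of order $\alpha$. General tools for least squares can improve the rate, but they lose a logarithm of $n$ or hold only in expectation [4, 5, 6]. The usual oracle inequalities also keep the linear cost in $\alpha$.

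Our main result compares the Bellman residual of APID with the residual it would have with unlimited RL data. The comparison holds with high probability and contains neither $\ln n$ nor $m$. It does not require that the function space contain the value function or be closed under the Bellman operator. It implies an oracle inequality whose leading constant tends to one, and the rate $\ln(1/\delta)/n$. The proof rests on a deterministic lemma that bounds, over all ways of deleting $k$ samples, the sum of the products of the errors on the deleted samples.

We then show that the demonstrations cost at most order $\alpha^2(\kappa+1/(m\lambda))$, where $\kappa$ measures how well the RL data cover the expert's states. For a natural choice of $\alpha$, this improves the linear bound by a factor of $\sqrt m$. The same cost applies to the version of APID that uses sampled transitions. For the exact-operator version, we prove matching lower bounds.

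## 2 The Algorithm

Consider a discounted MDP with measurable state space $\mathcal X$, finite action set $\mathcal A$ with $|\mathcal A|\ge2$, transition kernel $P$, and discount factor $\gamma\in[0,1)$. The mean reward satisfies $|r|\le R_{\max}$. Fix a policy $\pi$, and for $z=(x,a)$ write

$$(P^\pi Q)(z)=\int Q(x',\pi(x'))\,P(dx'|z),\qquad T^\pi Q=r+\gamma P^\pi Q,\qquad g_Q=Q-T^\pi Q .$$

The action-value function $Q^\pi$ has residual $g_{Q^\pi}=0$. With $B=I-\gamma P^\pi$, we have $g_{Q+u}=g_Q+Bu$.

The RL data are state-action pairs $Z_1,\dots,Z_n$ with distribution $\nu$. We write $\|f\|_n^2=\frac1n\sum_if(Z_i)^2$ and $\|f\|_\nu^2=\int f^2d\nu$, and call $\|g_Q\|_\nu^2$ the *Bellman error* of $Q$. The expert data $\mathcal D_{\rm E}=\{(X_i^E,A_i^E)\}_{i=1}^m$ define the margin loss

$$H(Q)=\frac1m\sum_{i=1}^m\Big[1-Q(X_i^E,A_i^E)+\max_{a\ne A_i^E}Q(X_i^E,a)\Big]_+ .$$

Given a function class $\mathcal F$ and a regularizer $J$, the estimate analyzed in [1] is

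$$\hat Q=\operatorname*{argmin}_{Q\in\mathcal F}\ \|g_Q\|_n^2+\lambda J^2(Q)+\alpha H(Q).\tag{1}$$

We compare it with the solution for the same demonstrations and unlimited RL data:

$$\bar Q=\operatorname*{argmin}_{Q\in\mathcal F}\ \|g_Q\|_\nu^2+\lambda J^2(Q)+\alpha H(Q).\tag{2}$$

If $T^\pi$ is unknown, each $Z_i$ comes with a reward $R_i$ and a next state $X_i'$. Let $\hat h_Q$ be the kernel ridge regression, with coefficient $\lambda_h>0$, of $R_i+\gamma Q(X_i',\pi(X_i'))$ on $Z_i$. The program that [1] implements, but does not analyze, is

$$\tilde Q=\operatorname*{argmin}_{Q\in\mathcal F}\ \|Q-\hat h_Q\|_n^2+\lambda J^2(Q)+\alpha H(Q).\tag{3}$$

APID alternates this evaluation step with greedy policy improvement.

## 3 Theoretical Analysis

As in [1], we study a single iteration. Error propagation results [7] turn such bounds into guarantees for the final policy. Throughout, $C$ and $c$ are positive universal constants. The confidence level is set by an integer $k$ with $2\le k\le n$, which plays the role of $\ln(1/\delta)$.

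**Assumption A1 (Sampling)** The RL samples are i.i.d. The expert pairs are i.i.d. with state distribution $\nu_{\rm E}$, and are independent of the RL samples. The expert's actions may be random and suboptimal.

**Assumption A2 (RKHS)** $J$ is the norm of a separable reproducing kernel Hilbert space $\mathcal H$ whose kernel is measurable and satisfies $\mathsf K(z,z)\le1$. The class $\mathcal F$ is a fixed, nonempty, closed and convex subset of $\mathcal H$.¹

**Assumption A3 (Realizability)** $Q^\pi\in\mathcal F$.

**Assumption A4 (Smooth Transitions and Bounded Rewards)** For all $u\in\mathcal H$, we have $P^\pi u\in\mathcal H$ and $J(P^\pi u)\le L_PJ(u)$. Moreover, $|R_i|\le R_{\max}$ almost surely.

Under A2, each of (1)–(3) is strongly convex and has a unique solution. The theorem of [1] needs versions of A1–A3, the smoothness part of A4, a uniform bound on $\mathcal F$, and a condition on the regularizer. Our main theorem uses only A1 and A2. We need A4 only for program (3).

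**Theorem 1.** *Let A1 and A2 hold. Let $\alpha\ge0$, $\lambda>0$ and $\theta=k/(n\lambda)$. For every $m$, with probability at least $1-e^{-k}$,*

$$\|g_{\hat Q}-g_{\bar Q}\|_\nu^2\le C\,\theta(1+\theta)^4\Big(\|g_{\bar Q}\|_\nu^2+\frac kn\|g_{\bar Q}\|_\infty^2\Big).\tag{4}$$

*If $\lambda\ge k/n$, then on the same event*

$$\|\hat Q-T^\pi\hat Q\|_\nu^2\le\big(1+C\sqrt\theta\big)\min_{Q\in\mathcal F}\Big\{\|Q-T^\pi Q\|_\nu^2+\lambda J^2(Q)+\alpha H(Q)\Big\}+\frac{CR_{\max}^2k}{n}.\tag{5}$$

All proofs are in the supplementary material. The bound of [1] takes a minimum over two functions, $Q^\pi$ and the expert's action-value function. Inequality (5) takes it over all of $\mathcal F$, and the terms of order $\sqrt{n+m}/(n\sqrt\lambda)$ and $\sqrt{k/n}$ in [1] disappear. Under A3, the choice $\lambda=k/n$ gives

$$\|\hat Q-T^\pi\hat Q\|_\nu^2\le C\Big[\big(J^2(Q^\pi)+R_{\max}^2\big)\frac kn+\alpha H(Q^\pi)\Big].$$

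The rate is therefore $k/n$ for every $\alpha$ if $Q^\pi$ meets the margin constraints, and for $\alpha=O(k/n)$ otherwise. This includes the regime $m\gg n$, which [1] leaves without a Bellman error guarantee.

The absence of $\ln n$ cannot come from a comparison of empirical and true errors that is uniform over a ball of $\mathcal H$. To see this, take $\gamma=0$, $r=0$, the identity kernel, and about $2n/\ln n$ equally likely pairs. By the coupon collector theorem, some pair is unsampled with probability tending to one. Its indicator has norm one, empirical error zero, and true error about $\ln n/(2n)$.

Inequality (5) also shows that consistency does not require $\alpha\to0$. Suppose that A3 holds, that $\mathcal F=\mathcal H$ has a universal kernel on a compact metric space, and that the current and next states have atomless distributions. Fix any demonstrations at distinct states. Modify $Q^\pi$ continuously in small neighbourhoods of these states so that every margin is at least two, and approximate the result uniformly in $\mathcal H$. This gives functions with $H(Q)=0$ and arbitrarily small Bellman error. With $\lambda=k/n$, the right side of (5) then tends to zero for any $\alpha$.

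We next sharpen the dependence on $\alpha$. Write $|u|_\lambda^2=\|Bu\|_\nu^2+\lambda J^2(u)$, and let $\kappa$ be the smallest number such that

$$\Big(\mathbb E_{X\sim\nu_{\rm E}}\max_{a,b}|u(X,a)-u(X,b)|\Big)^2\le\kappa\,|u|_\lambda^2\qquad\text{for all }u\in\mathcal H.$$

This definition adds no assumption, because $\kappa\le4/\lambda$ always. The number $\kappa$ is also bounded by a concentrability coefficient of the kind used in error propagation. Let $\mu=\sum_a\sum_{t\ge0}\gamma^t(\nu_{\rm E}\times\delta_a)(P^\pi)^t$. Since $u=\sum_t(\gamma P^\pi)^tBu$, the expectation above is at most $\int|Bu|\,d\mu$. Hence $\kappa\le\|d\mu/d\nu\|_\nu^2$ whenever this density exists. Define

$$\mathcal E=\min\Big\{\alpha H(Q^\pi),\ \alpha^2\Big(\kappa+\frac{k}{m\lambda}\Big)\Big\}.$$

**Theorem 2.** *Let A1–A3 hold, and let $\alpha\ge0$ and $\lambda\ge k/n$. With probability at least $1-3e^{-k}$,*

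$$\|\hat Q-T^\pi\hat Q\|_\nu^2\le C\big(\lambda J^2(Q^\pi)+\mathcal E\big).$$

To see the gain, suppose that $J(Q^\pi)\le J_0$. Comparing $\hat Q$ with $Q^\pi$ in (1) gives $H(\hat Q)\le H(Q^\pi)+\lambda J_0^2/\alpha$. The weight $\alpha=\lambda J_0\sqrt{m/k}$ thus guarantees a fit to the demonstrations within $J_0\sqrt{k/m}$, the usual scale of their sampling error. With this weight and $\lambda=k/n$, Theorem 2 gives

$$\|\hat Q-T^\pi\hat Q\|_\nu^2\le C\,\frac{J_0^2k}{n}\Big(1+\frac{\kappa m}{n}\Big).$$

So when $m\le n/\kappa$, APID keeps the optimal rate however poor the expert is. For an expert with $H(Q^\pi)$ of order one, the linear bound gives only $\sqrt m/n$.

The cost of the demonstrations is the same with sampled transitions. Let $\mathbf K=(\mathsf K(Z_i,Z_j))_{i,j}$ and $W=\mathbf K(\mathbf K+n\lambda_hI)^{-1}$.

**Theorem 3.** *Let A1–A4 hold and fix $\lambda_h>0$. With probability at least $1-5e^{-k}$, for all $\alpha\ge0$ and all*

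$$\lambda\ge(1+\gamma L_P)^2\lambda_h+\frac{k\operatorname{tr}(W^2)+k+\ln n}{n},$$

*the solution of (3) satisfies*

$$\|\tilde Q-T^\pi\tilde Q\|_\nu^2\le C\big(\lambda(J^2(Q^\pi)+R_{\max}^2)+\mathcal E\big).$$

Since $\operatorname{tr}(W^2)\le1/\lambda_h$, one can always take $\lambda$ of order $n^{-1/2}$. This is already faster than the rate that [1] obtains with the exact operator. If $\operatorname{tr}(W^2)=O(\lambda_h^{-p})$ with $0<p<1$, one can take $\lambda$ of order $n^{-1/(1+p)}$. That rate is known for $\alpha=0$ [8], so the new part of Theorem 3 is the term $\mathcal E$.

## 4 Lower Bounds

We now test Theorem 2 on finite MDPs with two actions. The first part of the next result concerns all estimators, and the second concerns APID with given parameters.

**Theorem 4.** *Fix $\gamma\in[0,1)$, $n$ and $m$. The problems below satisfy A1–A4 with $\mathcal F=\mathcal H$.*

*(a) Let $J_0\ge3$ and $2\le k\le n$. Consider any estimator that sees $\mathcal D_{\rm E}$, the pairs $Z_i$, and the exact $r(Z_i)$ and $P(\cdot|Z_i)$. There is a problem with $J(Q^\pi)\le J_0$, an optimal expert and $H(Q^\pi)=0$ on which its Bellman error is at least $J_0^2k/(36n)$ with probability greater than $e^{-k}$.*

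*(b) Let $J_0>0$, $0<\alpha,\lambda\le1/2$ and $8\le\kappa_0\le4/\lambda$. There is a problem with $J(Q^\pi)\le J_0$, $H(Q^\pi)=1$ and $\kappa\le\kappa_0$ on which, with probability at least $1/5$,*

$$\|\hat Q-T^\pi\hat Q\|_\nu^2\ge c\Big(\lambda J_0^2+\min\Big\{\alpha,\ \alpha^2\Big(\kappa_0+\frac1{m\lambda}\Big)\Big\}\Big).$$

By part (a), APID with $\lambda=k/n$ is minimax optimal up to a universal constant, jointly in the sample size, the confidence level and the norm of $Q^\pi$. In the worst case, even unlimited perfect demonstrations cannot improve this rate.

By part (b), at any fixed confidence level Theorem 2 has the correct dependence on each of $\lambda$, $\alpha$, $m$ and $\kappa$ in the stated ranges.

## 5 Discussion

We have determined the order of the worst-case Bellman error of estimator (1) when $\lambda\ge k/n$. Piot et al. [2] and Hester et al. [3] use related margin losses with boosting and with neural networks. Chemali and Lazaric [9] and Tiapkin et al. [10] prove policy guarantees for other ways of using demonstrations. Fast rates for nonparametric policy evaluation from sampled transitions, without an expert term, appear in [8, 11, 12].

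The results closest to Theorem 1 concern least squares, which is the case $\gamma=\alpha=0$. Srebro et al. [4] obtain rates of order $1/n$ at low noise, in expectation for regularized minimizers and with polylogarithmic factors in high probability. Hsu et al. [5] compare ridge regression with its population version, as we do in (4). They use matrix concentration, which for a general bounded kernel requires $\lambda$ to be at least of order $\ln n/n$. Mourtada and Rosasco [6] avoid the logarithm through exchangeability, but only in expectation. The high-probability stability bounds of Klochkov and Zhivotovskiy [13] also contain $\ln n$. Online-to-batch arguments [14] can avoid it, but they concern averaged iterates and not the minimizer (1).

Several ingredients of our proof are borrowed. The perturbation inequalities are standard in stability analysis [15]. Bounding a $k$th moment by leaving out $k$ samples is familiar from sample compression [16]. The bookkeeping in Lemma 6 follows the breadth-first enumeration of labelled trees [17]. The new step is Lemma 6 itself, which makes the leave-$k$-out method work for real-valued errors and for an estimator that depends on every sample.

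Three questions remain open. First, the factor $(1+\theta)^4$ in (4) is probably not sharp for $\lambda<k/n$. Second, Theorem 4(a) uses values of size comparable to $J_0$, so a better dependence on $k$ may hold when $\mathcal F$ has a much smaller uniform bound. Third, our results concern a fixed policy, as in [1], and do not cover reuse of the same data across iterations.

## Footnotes

¹ In [1], the class is written as the span of the kernel at the data points, while also being assumed bounded and to contain every $Q^\pi$. We read it as a fixed class, such as $\mathcal H$ or $\{Q\in\mathcal H:\|Q\|_\infty\le Q_{\max}\}$.

## References

[1] B. Kim, A.-m. Farahmand, J. Pineau, and D. Precup. Learning from limited demonstrations. *NIPS*, 2013.

[2] B. Piot, M. Geist, and O. Pietquin. Boosted Bellman residual minimization handling expert demonstrations. *ECML PKDD*, 2014.

[3] T. Hester et al. Deep Q-learning from demonstrations. *AAAI*, 2018.

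[4] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

[5] D. Hsu, S. Kakade, and T. Zhang. Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 2014.

[6] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 2022.

[7] A.-m. Farahmand, R. Munos, and Cs. Szepesvári. Error propagation for approximate policy and value iteration. *NIPS*, 2010.

[8] A.-m. Farahmand, M. Ghavamzadeh, Cs. Szepesvári, and S. Mannor. Regularized policy iteration with nonparametric function spaces. *JMLR*, 2016.

[9] J. Chemali and A. Lazaric. Direct policy iteration with demonstrations. *IJCAI*, 2015.

[10] D. Tiapkin et al. Demonstration-regularized RL. arXiv:2310.17303.

[11] M. Uehara, M. Imaizumi, N. Jiang, N. Kallus, W. Sun, and T. Xie. Finite sample analysis of minimax offline reinforcement learning: Completeness, fast rates and first-order efficiency. arXiv:2102.02981.

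[12] Y. Duan, M. Wang, and M. J. Wainwright. Optimal policy evaluation using kernel-based temporal difference methods. arXiv:2109.12002.

[13] Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. *NeurIPS*, 2021.

[14] T. Zhang. Data dependent concentration bounds for sequential prediction algorithms. *COLT*, 2005.

[15] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[16] N. Zhivotovskiy. Optimal learning via local entropies and sample compression. *COLT*, 2017.

[17] J. Spencer. Enumerating graphs and Brownian motion. *Communications on Pure and Applied Mathematics*, 1997.

[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

[19] A. Rudi, G. D. Canas, and L. Rosasco. On the sample complexity of subspace learning. *NIPS*, 2013.

# Supplementary Material: Proofs of Theorems 1–4

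We write $a\lesssim b$ for $a\le Cb$, and $[N]=\{1,\dots,N\}$. Let

$$\phi(z)=\mathsf K(\cdot,z),\qquad\psi(z)=\phi(z)-\gamma\int\phi(x',\pi(x'))\,P(dx'|z).$$

Under A2, $\psi(z)\in\mathcal H$, $J(\psi(z))\le2$, and $(Bu)(z)=\langle u,\psi(z)\rangle$.

We begin with three known inequalities and the counting lemma.

**Lemma 5** (Concentration). *Let $Y_1,\dots,Y_N$ be independent random elements of a separable Hilbert space.*

*(a) [18, Theorem 4.1] If they are centred, $\|Y_i\|\le b$ and $p\ge2$, then*

$$\Big(\mathbb E\Big\|\sum_iY_i\Big\|^p\Big)^{1/p}\lesssim\Big(p\sum_i\mathbb E\|Y_i\|^2\Big)^{1/2}+pb.$$

*(b) [18, Theorem 3.5] If they are centred and $\|Y_i\|\le b_i$, then $\|\sum_iY_i\|^2\le2k\sum_ib_i^2$ with probability at least $1-2e^{-k}$.*

*(c) [19] Suppose they are identically distributed with $\|Y_i\|\le1$. Let $\Sigma=\mathbb E[Y_1\otimes Y_1]$ and $\hat\Sigma=\frac1N\sum_iY_i\otimes Y_i$. There is a universal $C_0$ such that, if $C_0(k+\ln N)/N\le t\le\|\Sigma\|$, then $\Sigma+tI\preceq2(\hat\Sigma+tI)$ with probability at least $1-e^{-k}$.*

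In the next lemma, $x_i(S)$ should be thought of as the error at sample $i$ after training on the set $S$.

**Lemma 6** (Deletion Counting). *Let $1\le k\le N$. Suppose that numbers $x_i(S)\ge0$ are given for all $i\in[N]$ and all $S\subseteq[N]$ with $|S|\ge N-k$, and that for some $\rho,b\ge0$:*

*(i) whenever $S'\subsetneq S$ and $|S'|=N-k$, some $j\in S\setminus S'$ satisfies $x_j(S')\le\rho\,x_j(S)$;*

*(ii) whenever $|S|>N-k$ and $j\in S$, we have $\sum_{i\in S\setminus\{j\}}\big(x_i(S\setminus\{j\})-x_i(S)\big)^2\le b$.*

*Then, with $V=\sum_ix_i([N])^2$,*

$$\sum_{|I|=k}\ \prod_{i\in I}x_i(I^c)^2\le\frac{\big[2\rho^2(V+k^2b)\big]^k}{k!}.$$

*Proof.* Call $(I_0,\dots,I_{k-1})$ a *record* if these are disjoint, possibly empty, subsets of $[N]$, their union has $k$ elements, and $|I_0\cup\dots\cup I_l|\ge l+1$ for every $l$.

A record determines a sequence of deletions. Set $S_0=[N]$, and obtain $S_{l+1}$ from $S_l$ by deleting the smallest element of $(I_0\cup\dots\cup I_l)\cap S_l$. Such an element exists because only $l$ indices have been deleted so far. The set $S_l$ depends only on $I_0,\dots,I_{l-1}$, and it contains $I_l$. For $i\in S_l$, define

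$$w_{0,i}=2\rho^2x_i(S_0)^2,\qquad w_{l,i}=2\rho^2k\big(x_i(S_l)-x_i(S_{l-1})\big)^2\quad(1\le l<k).$$

Telescoping and the Cauchy–Schwarz inequality give

$$\rho^2x_i(S_l)^2\le w_{0,i}+\dots+w_{l,i}\qquad(i\in S_l).\tag{6}$$

We claim that for each $I$ of size $k$,

$$\prod_{i\in I}x_i(I^c)^2\le\sum_{\text{records with union }I}\ \prod_{l=0}^{k-1}\prod_{i\in I_l}w_{l,i}.\tag{7}$$

The left side is the volume of the box $\prod_{i\in I}(0,x_i(I^c)^2]$. To each point $t$ of this box we assign a record. For $l=0,\dots,k-1$ in turn, let $I_l$ consist of those $i\in I$, not chosen earlier, for which $t_i\le w_{0,i}+\dots+w_{l,i}$.

We check that this produces a record. At step $l$, exactly $l<k$ indices have been deleted, all from $I$, so $I^c\subsetneq S_l$. By (i) and (6), some $j\in I\cap S_l$ satisfies

$$t_j\le x_j(I^c)^2\le w_{0,j}+\dots+w_{l,j}.$$

Hence $I_0\cup\dots\cup I_l$ contains $j$ as well as the $l$ deleted indices. It therefore has at least $l+1$ elements, and the construction continues. At $l=k-1$ the union is $I$.

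If $t$ is assigned a given record and $i\in I_l$, then

$$\sum_{l'<l}w_{l',i}<t_i\le\sum_{l'\le l}w_{l',i}.$$

This interval has length $w_{l,i}$ and is determined by the record. The points assigned to the record thus lie in a box of volume $\prod_l\prod_{i\in I_l}w_{l,i}$. These boxes cover the original box, which proves (7).

It remains to sum over all records. Put $\beta_0=2\rho^2V$, and $\beta_l=2\rho^2kb$ for $l\ge1$. By the definition of $V$ and by (ii), $\sum_{i\in S_l}w_{l,i}\le\beta_l$. So, for any $I_0,\dots,I_{l-1}$ and any size $a_l$,

$$\sum_{I_l\subseteq S_l,\ |I_l|=a_l}\ \prod_{i\in I_l}w_{l,i}\le\frac{\beta_l^{a_l}}{a_l!}.$$

Fix the sizes and sum over $I_{k-1},\dots,I_0$ in that order. Summing next over the sizes, the multinomial theorem bounds the total by

$$\sum_{a_0+\dots+a_{k-1}=k}\ \prod_l\frac{\beta_l^{a_l}}{a_l!}=\frac{(\sum_l\beta_l)^k}{k!}\le\frac{[2\rho^2(V+k^2b)]^k}{k!}.\qquad\square$$

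### Proof of Theorem 1

Condition on $\mathcal D_{\rm E}$, so that $\bar Q$ is deterministic. Put

$$\Lambda=n\lambda,\qquad\sigma^2=\|g_{\bar Q}\|_\nu^2,\qquad M=\|g_{\bar Q}\|_\infty,\qquad\Delta=\sigma^2+kM^2/n.$$

Note that $\theta=k/\Lambda$. Extend the sample to $N=n+k\le2n$ i.i.d. pairs. For $S\subseteq[N]$, let

$$Q_S=\operatorname*{argmin}_{Q\in\mathcal F}\ \sum_{i\in S}g_Q(Z_i)^2+\Lambda J^2(Q)+n\alpha H(Q),$$

so that $\hat Q=Q_{[n]}$. Write $\psi_i=\psi(Z_i)$, $e_i=g_{\bar Q}(Z_i)$ and $y_i(S)=\langle Q_S-\bar Q,\psi_i\rangle$. Then $g_{Q_S}(Z_i)=e_i+y_i(S)$.

*Perturbation bounds.* By convexity, every $Q\in\mathcal F$ satisfies

$$2\Big\langle\sum_{i\in S}g_{Q_S}(Z_i)\psi_i+\Lambda Q_S,\ Q-Q_S\Big\rangle+n\alpha\big(H(Q)-H(Q_S)\big)\ge0.$$

The same inequality holds for $\bar Q$, with the sum replaced by $n\mathbb E[e_1\psi_1]$. If we test two minimizers against each other and add the inequalities, the terms in $H$ cancel. For $Q_S$ and $\bar Q$ this gives

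$$\sum_{i\in S}y_i(S)^2+\Lambda J^2(Q_S-\bar Q)\le-\langle\zeta_S,Q_S-\bar Q\rangle,\qquad\zeta_S=\sum_{i\in S}e_i\psi_i-n\mathbb E[e_1\psi_1].$$

When $|S|\ge n$,

$$J(\zeta_S)\le U:=J\Big(\sum_{i=1}^N\big(e_i\psi_i-\mathbb E[e_1\psi_1]\big)\Big)+4kM.$$

Using $Ut-\Lambda t^2\le U^2/(4\Lambda)$, we obtain

$$J(Q_S-\bar Q)\le\frac U\Lambda,\qquad\sum_{i\in S}y_i(S)^2\le\frac{U^2}{4\Lambda}.\tag{8}$$

For $S'\subset S$, let $v=Q_{S'}-Q_S$ and $f=\sum_{i\in S\setminus S'}(e_i+y_i(S))\psi_i$. The same argument gives $\sum_{i\in S'}\langle v,\psi_i\rangle^2+\Lambda J^2(v)\le\langle f,v\rangle$. Hence

$$J(Q_{S'}-Q_S)\le\frac{J(f)}\Lambda,\qquad\sum_{i\in S'}\big(y_i(S')-y_i(S)\big)^2\le\frac{J^2(f)}{4\Lambda}.\tag{9}$$

*Conditions of Lemma 6.* Let $\eta=\theta/(1+\theta)$ and

$$x_i(S)=|y_i(S)|+\eta|e_i|.$$

For (i), choose $j$ to maximize $x_i(S)$ over $i\in S\setminus S'$. Since $|e_i|+|y_i(S)|\le x_i(S)/\eta$, we have $J(f)\le2k\,x_j(S)/\eta$. By (9),

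$$|y_j(S')-y_j(S)|\le\frac{2J(f)}\Lambda\le4(1+\theta)x_j(S).$$

So (i) holds with $\rho=5(1+\theta)$.

For (ii), take $S'=S\setminus\{j\}$. By (8), $J(f)\le2(M+2U/\Lambda)$. The second part of (9) then gives (ii) with

$$b=(M+2U/\Lambda)^2/\Lambda.$$

By (8) and $\eta^2\le\theta$, the quantities in Lemma 6 satisfy

$$V\le\frac{U^2}{2\Lambda}+2\theta\sum_{i=1}^Ne_i^2,\qquad k^2b\le2\theta kM^2+8\theta^2\frac{U^2}\Lambda.\tag{10}$$

*The $k$th moment.* Let $D=\|g_{\hat Q}-g_{\bar Q}\|_\nu^2$. Given the first $n$ samples, the variables $y_i([n])^2$ with $i>n$ are independent, and each has mean $D$. By exchangeability, Lemma 6 and $k!\binom Nk\ge n^k$,

$$\mathbb ED^k=\mathbb E\prod_{i=n+1}^Ny_i([n])^2\le\binom Nk^{-1}\mathbb E\sum_{|I|=k}\prod_{i\in I}x_i(I^c)^2\le\mathbb E\Big[\Big(\frac{2\rho^2(V+k^2b)}n\Big)^k\Big].\tag{11}$$

Lemma 5(a) with $p=2k$ gives

$$\|U^2\|_{L^k}\lesssim kn\sigma^2+k^2M^2=kn\Delta,$$

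so $\|U^2/\Lambda\|_{L^k}\lesssim\theta n\Delta$. The same lemma with $p=k$, together with $\mathbb Ee_1^4\le M^2\sigma^2$, gives

$$\Big\|\sum_ie_i^2\Big\|_{L^k}\lesssim n\sigma^2+\sqrt{knM^2\sigma^2}+kM^2\lesssim n\Delta.$$

Substituting into (10) and (11),

$$\|D\|_{L^k}\lesssim(1+\theta)^2(\theta+\theta^3)\Delta\le\theta(1+\theta)^4\Delta.$$

By Markov's inequality, $D\le e\|D\|_{L^k}$ with probability at least $1-e^{-k}$. This proves (4).

*The oracle inequality.* If $\theta\le1$, then (4) implies

$$\|g_{\hat Q}\|_\nu^2\le(1+\sqrt\theta)\sigma^2+(1+\theta^{-1/2})D\le(1+\sqrt\theta)\sigma^2+C\sqrt\theta\,\Delta.$$

Since $M\le R_{\max}+2J(\bar Q)$ and $k/n\le\lambda$,

$$\Delta\le8\big(\sigma^2+\lambda J^2(\bar Q)\big)+2R_{\max}^2k/n.$$

Finally, $\sigma^2+\lambda J^2(\bar Q)$ is at most the minimum value in (2). This proves (5). $\square$

### Proofs of Theorems 2 and 3

Both proofs use the following bound on how far the margin loss can fall below its value at $Q^\pi$.

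**Lemma 7** (Decrease of the Margin Loss). *Under A1–A3, with probability at least $1-2e^{-k}$, for all $u\in\mathcal H$, $\alpha\ge0$, $\lambda>0$ and $0<\varepsilon\le1$,*

$$\alpha\big(H(Q^\pi)-H(Q^\pi+u)\big)\le\varepsilon|u|_\lambda^2+C\mathcal E/\varepsilon.$$

*Proof.* The left side is at most $\alpha H(Q^\pi)$, which covers the first term in the definition of $\mathcal E$.

For the second term, let $A_i'$ maximize $Q^\pi(X_i^E,a)$ over $a\ne A_i^E$, with ties broken by a fixed rule. Set $s_i=\phi(X_i^E,A_i^E)-\phi(X_i^E,A_i')$ if example $i$ has positive loss under $Q^\pi$, and $s_i=0$ otherwise. Adding $u$ to $Q^\pi$ lowers the loss on example $i$ by at most $\langle s_i,u\rangle$.

The $s_i$ are i.i.d. with norm at most $2$. By Lemma 5(b), their average is within $\sqrt{32k/m}$ of $\mathbb Es_1$ with probability at least $1-2e^{-k}$. The definition of $\kappa$ gives $\langle\mathbb Es_1,u\rangle\le\sqrt\kappa\,|u|_\lambda$. Therefore

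$$\alpha\big(H(Q^\pi)-H(Q^\pi+u)\big)\le\alpha\Big(\sqrt\kappa+\sqrt{\frac{32k}{m\lambda}}\Big)|u|_\lambda.$$

Young's inequality completes the proof. $\square$

*Proof of Theorem 2.* Let $u=\bar Q-Q^\pi$, so that $g_{\bar Q}=Bu$. Comparing $\bar Q$ with $Q^\pi$ in (2),

$$|u|_\lambda^2\le2\big(\|g_{\bar Q}\|_\nu^2+\lambda J^2(\bar Q)\big)+2\lambda J^2(Q^\pi)\le4\lambda J^2(Q^\pi)+2\alpha\big(H(Q^\pi)-H(\bar Q)\big).$$

Lemma 7 with $\varepsilon=1/4$ gives $|u|_\lambda^2\lesssim\lambda J^2(Q^\pi)+\mathcal E$.

Since $\|g_{\bar Q}\|_\infty\le2J(u)$ and $k/n\le\lambda$, the right side of (4) is at most $C|u|_\lambda^2$. Hence $\|g_{\hat Q}\|_\nu^2\lesssim|u|_\lambda^2$. A union bound over the two events gives the stated probability. $\square$

*Proof of Theorem 3.* Let $Z_i'=(X_i',\pi(X_i'))$ and

$$\xi_i=\Big(\gamma\phi(Z_i')-\gamma\mathbb E[\phi(Z_i')|Z_i],\ \frac{R_i-r(Z_i)}{R_{\max}}\Big)\in\mathcal H\oplus\mathbb R.$$

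Given $Z_1,\dots,Z_n$, these vectors are independent and centred, with $\|\xi_i\|^2\le8$. Define $\Xi:\mathcal H\oplus\mathbb R\to\mathbb R^n$ by $\Xi v=\sum_i\langle\xi_i,v\rangle W_i$, where $W_i$ is the $i$th column of $W$. By Lemma 5(b) in the Hilbert–Schmidt norm, with probability at least $1-2e^{-k}$,

$$\|\Xi\|_{\rm HS}^2\le16k\operatorname{tr}(W^2).\tag{12}$$

Next, let $t=C_0(k+\ln n)/n$. With probability at least $1-e^{-k}$,

$$\|Bu\|_\nu^2\le2\|Bu\|_n^2+8tJ^2(u)\qquad\text{for all }u\in\mathcal H.\tag{13}$$

For $t>1/2$ this follows from $J(\psi)\le2$. Otherwise, apply Lemma 5(c) to $Y_i=(\psi(Z_i)/2,1)/\sqrt2$, for which $\|\Sigma\|\ge1/2$, and evaluate at $(u,0)$.

We work on the intersection of (12), (13) and the event of Lemma 7. None of these events depends on $\lambda$ or $\alpha$.

Identify functions with their vectors of values at the $Z_i$. Then $\hat h_Q=WT^\pi Q+\Xi(Q,R_{\max})$. For $Q=Q^\pi+u$ we therefore have $Q-\hat h_Q=a+\hat Bu$, where

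$$a=(I-W)Q^\pi-\Xi(Q^\pi,R_{\max}),\qquad\hat Bu=Bu+\gamma(I-W)P^\pi u-\Xi(u,0).$$

For $f\in\mathcal H$, comparing the ridge fit of $f$ with $f$ itself gives $\|(I-W)f\|_n^2\le\lambda_hJ^2(f)$. Together with A4, (12) and the condition on $\lambda$, this yields

$$\|a\|_n^2\lesssim\lambda\big(J^2(Q^\pi)+R_{\max}^2\big),\qquad\|\hat Bu-Bu\|_n^2\lesssim\lambda J^2(u).$$

By (13), it follows that $|u|_\lambda^2\lesssim\|\hat Bu\|_n^2+\lambda J^2(u)$.

Now take $u=\tilde Q-Q^\pi$ and compare $\tilde Q$ with $Q^\pi$ in (3):

$$\begin{aligned}\|\hat Bu\|_n^2+\lambda J^2(u)&\le2\big(\|a+\hat Bu\|_n^2+\lambda J^2(\tilde Q)\big)+2\big(\|a\|_n^2+\lambda J^2(Q^\pi)\big)\\&\le4\big(\|a\|_n^2+\lambda J^2(Q^\pi)\big)+2\alpha\big(H(Q^\pi)-H(\tilde Q)\big).\end{aligned}$$

Lemma 7 with a small universal $\varepsilon$ gives $|u|_\lambda^2\lesssim\lambda(J^2(Q^\pi)+R_{\max}^2)+\mathcal E$. Since $\|g_{\tilde Q}\|_\nu^2\le|u|_\lambda^2$, the theorem follows. $\square$

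### Proof of Theorem 4

All examples have finitely many states and actions $\{0,1\}$. Both $\pi$ and the expert always choose action $1$. Every transition leads to a terminal state with zero reward, and all rewards are deterministic. The kernel vanishes at the terminal state and equals $\mathbf 1\{z=z'\}$ elsewhere. Thus $Q^\pi=r$ and $P^\pi u=0$ for all $u\in\mathcal H$, so A1–A4 hold.

*Part (a).* Use two nonterminal states $x_0,x_1$, with

$$r(x,a)=\pm\tfrac{J_0}3\mathbf 1\{x=x_1\}-\mathbf 1\{a=0\}.$$

For either sign, the expert is optimal, $H(Q^\pi)=0$, and $J^2(Q^\pi)\le3+J_0^2/3\le J_0^2$. Let $\nu_{\rm E}$ be uniform on the two states. Let $\nu$ give mass $p=k/(4n)$ to $(x_1,1)$ and the rest to $(x_0,1)$.

With probability $(1-p)^n\ge e^{-k/2}$, the pair $(x_1,1)$ is not sampled. On that event the data have the same law under both signs. For any output, the residuals at $(x_1,1)$ under the two signs differ by $2J_0/3$. So for one of the signs, the Bellman error is at least $pJ_0^2/9$ with probability at least $\frac12e^{-k/2}>e^{-k}$.

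*Part (b).* It suffices to attain each of the three quantities

$$\lambda J_0^2,\qquad\min\{\alpha,\alpha^2\kappa_0\},\qquad\min\{\alpha,\alpha^2/(m\lambda)\}$$

up to a constant, and then to choose the example for the largest. In every example, program (1) separates over states. Let $\hat\nu$ be the empirical distribution of the $Z_i$.

For the first quantity, let $r(x_1,1)=J_0$ and $r=0$ elsewhere. Give $(x_1,1)$ mass $\lambda$, split the remaining mass equally between the two actions at $x_0$, and place all demonstrations at $x_0$. Then $\kappa\le8$ and $H(Q^\pi)=1$. The residual at $(x_1,1)$ has magnitude $J_0\lambda/(\hat\nu(x_1,1)+\lambda)$. By Markov's inequality this is at least $J_0/3$ with probability at least $1/2$. The Bellman error is then at least $\lambda J_0^2/9$.

For the other two quantities, take $r=0$, so that $H(Q^\pi)=1$. Consider a state $x$ that holds a fraction $f_x$ of the demonstrations, and whose two actions each have $\nu$-mass $w\ge\lambda$. Minimizing first over the values with a given gap, and then over the gap, gives

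$$\hat Q(x,1)-\hat Q(x,0)=\min\Big\{1,\ \frac{\alpha f_x}2\sum_{a}\frac1{\hat\nu(x,a)+\lambda}\Big\}.$$

Call $x$ *light* if $\hat\nu(x,1)\le3w$. This event has probability at least $2/3$ and is independent of $\mathcal D_{\rm E}$. The contribution of a light state to the Bellman error is at least

$$\frac w2\min\Big\{1,\frac{\alpha f_x}{8w}\Big\}^2.\tag{14}$$

For the second quantity, place all demonstrations at one state, take $w=\max\{\alpha,\lambda,2/\kappa_0\}\le1/2$, and put the remaining $\nu$-mass on another state. Then $\kappa\le2/w\le\kappa_0$. By (14) and $\lambda\le4/\kappa_0$, with probability at least $2/3$ the error is at least

$$\frac{\alpha^2}{128w}\ge\frac1{512}\min\{\alpha,\alpha^2\kappa_0\}.$$

For the third quantity we may assume $m\lambda\le1/2$, since otherwise it is at most the second. Let $w_0=\max\{\lambda,\alpha/m\}$ and $d=\lfloor1/(2w_0)\rfloor$, so that $d\ge m$. Take $\nu_{\rm E}$ uniform on $d$ states and $\nu$ uniform on the corresponding $2d$ pairs. Then $w=1/(2d)\in[w_0,2w_0]$ and $\kappa\le4$.

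The expected number of distinct demonstrated states is at least $m-\binom m2/d\ge m/2$. The number of states that are both demonstrated and light therefore has mean at least $m/3$. As this number never exceeds $m$, it is at least $m/6$ with probability at least $1/5$. Each such state has $f_x\ge1/m$, so (14) gives a total error of at least

$$\frac m6\cdot\frac{\alpha^2}{128m^2w}\ge\frac1{1536}\min\Big\{\alpha,\frac{\alpha^2}{m\lambda}\Big\}.\qquad\square$$
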